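\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The cheapest stable sample points for polynomial recovery\\ with nonuniform evaluation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function on $(-1,1)^d$ by polynomials of degree $n$ when an evaluation at $x$ costs $c(x)$. We ask which sample set is cheapest among all sets whose \textit{Remez constant}, the factor by which they amplify noise, is at most $K$. For $d=1$ we show that this is governed by a linear program over logarithmic potentials, and we characterize the even cost functions for which its solution is always the Chebyshev measure of a centred subinterval. They include $(1-x^2)^{-\alpha}$ for every $\alpha>0$. For all such costs, every $n$ and every $K \geq 1+\frac{2}{\pi}\log(n+1)$, the Chebyshev points of a subinterval are optimal up to the price of two samples. For tensor-product polynomials in any dimension and $c(x)=\sum_k(1-x_k^2)^{-\alpha}$, $\alpha>1/2$, we prove that the minimal cost is asymptotic to an explicit constant times $n^{d-1+2\alpha}(\log K)^{1-2\alpha}$ when $1 \ll \log K \ll n$. The best product grid is more expensive by the factor $d^{2\alpha-1}$.
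\end{abstract}

\section{Introduction}

A basic task in scientific computing is to build a polynomial approximation to a function $f : D \to \mathbb{C}$ from data
\begin{equation}\label{data}
y_i = f(x_i)+e_i,\quad i=1,\ldots,m,
\end{equation}
where the points $x_i$ may be chosen and the errors $e_i$ may not. When all evaluations are equally expensive, it is well understood where the points should go. On an interval they should follow the Chebyshev (arcsine) measure, and in general approximation spaces Christoffel sampling plays the same role \cite{AdcockReview,CohenMigliorati}.

\subsection{Trading evaluation cost against stability}

Adcock \cite{Adcock} recently considered the case where evaluating $f(x)$ has a cost $c(x)$ that depends on $x$. If $c$ blows up at the ends of the interval, then the Chebyshev measure concentrates precisely where samples are most expensive. One of his remedies is to sample from the Chebyshev measure of a slightly shorter interval and to extrapolate. This lowers the cost, but it amplifies errors by a \textit{Remez constant}.

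Shortening the interval is only one way to make this trade. One could instead taper the density, keep a few isolated points near the ends, or open gaps in the interior. In this paper we ask whether any of these does better. That is, we fix the Remez constant and look for the cheapest set of points that achieves it.

\subsection{Setup}

Let $D=(-1,1)^d$ and let $\cP_n$ be the space of polynomials of degree at most $n\geq1$ in each variable. Write $\nm{p}_X=\sup_{x\in X}|p(x)|$. Given a continuous \textit{cost function} $c:D\to(0,\infty)$ and a finite set $X\subset D$, we define
\[
c(X)=\sum_{x\in X}c(x),\qquad \cR_n(X)=\sup\{\nm{p}_D : p\in\cP_n,\ \nm{p}_X\leq1\}.
\]
Real and complex polynomials give the same value of $\cR_n(X)$.

This constant measures the best stability available from $X=\{x_1,\ldots,x_m\}$. If $\hat f\in\cP_n$ minimizes $\max_i|y_i-p(x_i)|$, then the triangle inequality gives
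\begin{equation}\label{minimax}
\nm{f-\hat f}_D\leq(1+2\cR_n(X))\inf_{p\in\cP_n}\nm{f-p}_D+2\cR_n(X)\nm{e}_\infty .
\end{equation}
Conversely, if any estimator satisfies $\nm{f-\hat f}_D\leq K\nm{e}_\infty$ for all $f\in\cP_n$ and all $e$, then applying it to zero data shows that $\cR_n(X)\leq K$. We therefore define the \textit{minimal cost}
\[
C_n(K)=\inf\{c(X): X\subset D\text{ finite},\ \cR_n(X)\leq K\},\qquad K>1,
\]
and consider two questions.
\begin{enumerate}
\item[(i)] How exactly does $C_n(K)$ depend on $n$ and $K$?
\item[(ii)] How are the cheapest points distributed? In particular, for which $c$ is their distribution the Chebyshev measure of a subinterval?
\end{enumerate}
Our lower bounds hold for every set $X$, and so for every realization of a random design.

\subsection{Motivations and related work}

The motivation, as in \cite{Adcock}, comes from parametric models that are harder to solve for some parameter values than for others. Related design problems arise in Richardson extrapolation \cite{Oates}. For $d=1$ and $c(x)=(1-x^2)^{-\alpha}$, $\alpha>1/2$, the paper \cite{Adcock} obtains expected cost $O(n^{2\alpha}\log n)$ with error constants of order $n$. It also argues, using \cite{XuZhang}, that the exponent $2\alpha$ cannot be improved by i.i.d.\ sampling from a fixed, suitably regular measure. The multivariate case is posed there as an open problem.

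The growth of polynomials bounded on a \emph{prescribed} set is a classical subject \cite{CoppersmithRivlin,EhlichZeller,Rakhmanov}, and it underlies the impossibility theorems of \cite{APS,PTK,XuZhang}. The closest result to ours is \cite[Cor.~3.2]{APS}. For $m$ points equidistributed with respect to the weight $(1-x^2)^{\alpha-1}$, it implies that $m\gtrsim n^{2\alpha}(\log K)^{1-2\alpha}$ when $K$ is large. The same exponents appear below, but for the cost of arbitrary sets and with the sharp constant. Work on optimal polynomial meshes (see, e.g., \cite{PinascoVenuti}) minimizes the number of points rather than their cost. Hoel and Levine \cite{HoelLevine} showed that Chebyshev points are optimal for extrapolation from a \emph{given} interval. Here the whole domain is available, and it has to be proved that one should sample on an interval at all.

We use several known ideas. The link between interpolation and logarithmic potentials is standard \cite{SaffTotik,Trefethen}. Lemma~\ref{l:measure} uses polynomial inverse images, as in the theory of Chebyshev polynomials of real sets \cite{CSZ}. The representation in Theorem~\ref{t:char}(c) is of the type found by Buyarov and Rakhmanov \cite{BR} for external fields. After a change of variable, the hypothesis of Lemma~\ref{l:criterion} is the familiar condition on Freud weights from the Mhaskar--Rakhmanov--Saff theory \cite[Chpt.~IV]{SaffTotik}. To our knowledge, the minimization of cost for a given Remez constant has not been treated before.

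\subsection{Contributions and outline}

Background and the main example are given in \S\ref{s:background}. In \S\ref{s:general} we treat general cost functions on the interval. Theorem~\ref{t:general} identifies the limit of $C_n(\cosh n\gamma)/n$, and the limiting distribution of the cheapest points, through a linear program.

In \S\ref{s:cheb} we solve this program for a large class of costs. Theorem~\ref{t:char} shows that the Chebyshev measures of centred subintervals are all optimal if and only if their mean cost is a convex function of the stability exponent $\gamma$. Theorem~\ref{t:finite} gives a nonasymptotic consequence: the Chebyshev points of a subinterval are then optimal up to the price of their two endpoints.

In \S\ref{s:multi} we determine the minimal cost for the main example in every dimension (Theorem~\ref{t:multi}). The lower bound uses a matrix-valued rational function in place of alternation, and the upper bound requires a design that is not a product grid. We also deduce the sharp cost of recovering analytic functions by arbitrary deterministic algorithms. Open problems are listed in \S\ref{s:conclusions}.

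\section{Background and main example}\label{s:background}

Except in \S\ref{ss:example} and \S\ref{s:multi}, we take $d=1$.

\subsection{Chebyshev measures and points}

For $\gamma\geq0$, let $a_\gamma=1/\cosh\gamma$ and $I_\gamma=[-a_\gamma,a_\gamma]$. The Chebyshev measure $\mu_\gamma$ of $I_\gamma$ is the law of $a_\gamma\cos\theta$, with $\theta$ uniform on $[0,\pi]$. For $\gamma>0$, its mean cost and the corresponding Chebyshev points are
\[
F(\gamma)=\int c\D\mu_\gamma,\qquad Z_{m,\gamma}=\{a_\gamma\cos(j\pi/m):j=0,\ldots,m\}.
\]
Every $p\in\cP_n$ satisfies
\begin{align}
|p(x)|&\leq\cosh(n\gamma)\,\nm{p}_{Z_{n,\gamma}}, && a_\gamma\leq|x|\leq1,\label{growth}\\
\nm{p}_{I_\gamma}&\leq\left(1+\tfrac2\pi\log(n+1)\right)\nm{p}_{Z_{n,\gamma}},\label{lebesgue}\\
\nm{p}_{I_\gamma}&\leq\sec\left(\tfrac{\pi n}{2m}\right)\nm{p}_{Z_{m,\gamma}}, && m>n.\label{EZ}
\end{align}
The first bound holds because, outside $I_\gamma$, the Lebesgue function of $Z_{n,\gamma}$ equals $|T_n(x/a_\gamma)|$, where $T_n$ is the Chebyshev polynomial. The second is \cite[Thm.~15.2]{Trefethen} and the third is the Ehlich--Zeller inequality \cite{EhlichZeller}.

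\subsection{Logarithmic potentials}

For a probability measure $\nu$ on $[-1,1]$, we write
\[
U^\nu(x)=\int\log\frac1{|x-s|}\D\nu(s),\qquad \osc(\nu)=\sup_{[-1,1]}U^\nu-\inf_{[-1,1]}U^\nu\in[0,\infty].
\]
Note that $\osc$ is convex in $\nu$. Let $g(w)=\log|w+\sqrt{w^2-1}|\geq0$ be the Green function of $\mathbb{C}\setminus[-1,1]$. For real $w$ we have $g(w)=\arccosh\max\{|w|,1\}$, and
\begin{equation}\label{green}
\int\log|w-v|\D\mu_0(v)=g(w)-\log2,\qquad w\in\mathbb{C}.
\end{equation}
Hence $U^{\mu_\gamma}(x)=\log(2/a_\gamma)-g(x/a_\gamma)$ and $\osc(\mu_\gamma)=\gamma$.

We need the following facts about probability measures on $[-1,1]$. See \cite[Thms.~I.6.8, I.6.9, II.3.2 and I.1.3]{SaffTotik}.
\begin{enumerate}
\item[(P1)] If $\nu_k\to\nu$ weakly, then $U^\nu\leq\liminf U^{\nu_k}$ everywhere. Equality holds outside a set of capacity zero, and hence $\mu_0$-almost everywhere.
\item[(P2)] If $U^{\mu_0}\leq U^\nu+b$ holds $\mu_0$-almost everywhere, then it holds everywhere.
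\item[(P3)] If $\nu$ is supported in $I_\gamma$, then $\int U^\nu\D\nu\geq\log(2/a_\gamma)$, with equality only for $\nu=\mu_\gamma$.
\end{enumerate}

\subsection{Main example and intuition}\label{ss:example}

Our main example is
\begin{equation}\label{example}
c(x)=\sum_{k=1}^dc_\alpha(x_k),\qquad c_\alpha(s)=(1-s^2)^{-\alpha},\qquad \alpha>1/2.
\end{equation}
This is comparable to $\mathrm{dist}(x,\partial D)^{-\alpha}$, and for $d=1$ it is the example of \cite{Adcock}. For $c_\alpha$ we have
\begin{equation}\label{Fasym}
F(\gamma)=\frac{2\cosh^{2\alpha}\gamma}{\pi}\int_0^{\pi/2}\frac{\mathrm{d}\theta}{(\sinh^2\gamma+\sin^2\theta)^{\alpha}}\sim B_\alpha\gamma^{1-2\alpha},\qquad B_\alpha=\frac{\Gamma(\alpha-1/2)}{\sqrt\pi\,\Gamma(\alpha)},
\end{equation}
as $\gamma\to0$, by the substitution $\theta=\gamma s$ and dominated convergence. In one dimension, $Z_{n,\gamma}$ has cost roughly $nF(\gamma)$ and Remez constant roughly $e^{n\gamma}$. This suggests the value $B_\alpha n^{2\alpha}(\log K)^{1-2\alpha}$ for $C_n(K)$. Most of our work goes into showing that no other arrangement of points improves on it.

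\section{Sampling with general cost functions}\label{s:general}

The continuous counterpart of $C_n(\cosh n\gamma)/n$ is
\begin{equation}\label{LP}
V(\gamma)=\inf\left\{\int c\D\nu:\ \nu\text{ a probability measure on }D,\ \osc(\nu)\leq\gamma\right\},\qquad\gamma>0.
\end{equation}
Clearly $V(\gamma)\leq F(\gamma)$.

\subsection{From points to measures}

We first show that every stable set gives rise to a feasible measure, with no loss in $\gamma$.

\begin{lemma}\label{l:measure}
Suppose that $\cR_n(X)\leq\cosh n\gamma$. Then there are points $x_0<\cdots<x_n$ in $X$ and a probability measure $\nu$ such that $\osc(\nu)\leq\gamma$ and $\nu((x_{j-1},x_j))=1/n$ for $j=1,\ldots,n$.
\end{lemma}
\begin{proof}
Since $\cR_n(X)$ is finite, $|X|\geq n+1$. Let $T$ be the error of best uniform approximation on $X$ to $x^n$ by polynomials of lower degree, scaled so that $\nm{T}_X=1$. By the alternation theorem, $T$ takes the values $\pm1$ alternately at points $x_0<\cdots<x_n$ of $X$. For each $v\in(-1,1)$, the polynomial $T-v$ therefore has exactly one root $\xi_j(v)$ in each interval $(x_{j-1},x_j)$, and no other roots.

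Let $\nu$ be the law of $\xi_j(v)$, where $j$ is uniform on $\{1,\ldots,n\}$ and $v\sim\mu_0$ is independent of $j$. Factoring $T(x)-v$ and applying \eqref{green} with $w=T(x)$, we find that $nU^\nu(x)+g(T(x))$ is constant. On $[-1,1]$ we have $|T|\leq\cosh n\gamma$, so $0\leq g(T)\leq n\gamma$ there. Hence $\osc(\nu)\leq\gamma$.
\end{proof}

\subsection{The optimal sampling measure}

We call $c$ \textit{admissible} if $c(rx)\leq Ac(x)$ for some $A$ and all $0\leq r\leq1$, $x\in D$. This holds if $c$ is bounded above and away from zero, or if it is even and nondecreasing in $|x|$.

\begin{theorem}\label{t:general}
Let $c$ be admissible and $\gamma>0$. Then the infimum in \eqref{LP} is attained and
\[
\lim_{n\to\infty}\frac{C_n(\cosh n\gamma)}{n}=V(\gamma).
\]
Moreover, if $\cR_n(X_n)\leq\cosh n\gamma$ and $c(X_n)/n\to V(\gamma)$, then every weak limit point of $n^{-1}\sum_{x\in X_n}\delta_x$ is a minimizer of \eqref{LP}.
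\end{theorem}
\begin{proof}
We first check that the constraint is closed. Let $\nu_k\to\nu$ weakly on $[-1,1]$ with $\osc(\nu_k)\leq\gamma$. Since $\int U^{\nu_k}\D\mu_0=\log2$, we may pass to a subsequence along which $\inf_{[-1,1]}U^{\nu_k}$ converges to some $b$. By (P1), $U^\nu\leq b+\gamma$ on $[-1,1]$ and $U^\nu\geq b$ almost everywhere with respect to $\mu_0$. Since $U^{\mu_0}$ is constant on $[-1,1]$, (P2) extends the latter bound to the whole interval. Thus $\osc(\nu)\leq\gamma$. In particular, $\nu$ has no atoms and is carried by $D$. Setting $c(\pm1)=0$ makes $c$ lower semicontinuous on $[-1,1]$, so a minimizer exists.

Now let $\cR_n(X_n)\leq\cosh n\gamma$ and apply Lemma~\ref{l:measure} to get points $x_j$ and measures $\nu_n$. The distribution functions of $\nu_n$ and $n^{-1}\sum_{j=1}^n\delta_{x_j}$ differ by at most $1/n$. So along any subsequence with $\nu_n\to\nu$,
\[
\liminf\frac{c(X_n)}n\geq\liminf\frac1n\sum_{j=1}^nc(x_j)\geq\int c\D\nu\geq V(\gamma).
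\]
This is the lower bound. If $c(X_n)/n\to V(\gamma)$, then $\nu$ is a minimizer and the remaining points of $X_n$ have total cost $o(n)$. There are only $o(n)$ of them, since $c\geq c(0)/A$ on $D$. This proves the last assertion.

For the upper bound, fix $\epsilon>0$. By mixing a minimizer with $\mu_{\gamma/2}$, we find $\nu$ with
\begin{equation}\label{strict}
\osc(\nu)<\gamma,\qquad\int c\D\nu<V(\gamma)+\epsilon.
\end{equation}
Consider the law of $rx+s$, where $x\sim\nu$, $s$ is independent and uniform on $[-h,h]$, and $0<h<1-r$. Up to an additive constant, its potential at a point of $[-1,1]$ is an average of values $U^\nu(x)$ with $|x|\leq(1+h)/r$. By monotone convergence, $U^\nu(x)\to U^\nu(\pm1)$ as $x\to\pm1$ from outside the interval. By admissibility and dominated convergence, $\int c(rx)\D\nu(x)\to\int c\D\nu$ as $r\to1$. Hence the new measure also satisfies \eqref{strict} if $r$ is close to $1$ and then $h$ is small. We may thus assume that $\nu$ has a bounded density and compact support in $D$.

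Choose $\delta>0$ with $\osc(\nu)+2\delta<\gamma$, and draw $X=\{x_0,\ldots,x_n\}$ i.i.d.\ from $\nu$. With probability tending to one, we have $c(X)\leq n(V(\gamma)+\epsilon)$ and, for all $j$ and all $x\in[-1,1]$,
\[
\frac1n\sum_{i\neq j}\log|x-x_i|\leq-U^\nu(x)+\delta,\qquad\frac1n\sum_{i\neq j}\log|x_j-x_i|\geq-U^\nu(x_j)-\delta.
\]
To see the first inequality, replace $\log|x-s|$ by the larger, continuous kernel $\log\max\{|x-s|,\sigma\}$. For small $\sigma$ this changes the potential by at most $\delta/2$, uniformly in $x$, and the law of large numbers holds uniformly in $x$ by equicontinuity. For the second, condition on $x_j$. The summands are then i.i.d.\ with uniformly bounded fourth moments, so the inequality fails with probability $O(n^{-2})$ for each $j$.

On this event, every Lagrange polynomial of $X$ is bounded by $e^{n(\osc(\nu)+2\delta)}$ on $D$. Therefore $\cR_n(X)\leq(n+1)e^{n(\osc(\nu)+2\delta)}\leq\cosh n\gamma$ for large $n$.
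\end{proof}

\subsection{Smooth cost functions}

Shortening the interval is not always the right strategy, even when the cost increases towards the endpoints. For a Chebyshev series $u=\sum_{k\geq0}u_kT_k$, write $\Lambda u=\sum_{k\geq1}ku_kT_k$.

\begin{proposition}\label{p:smooth}
Let $c=\sum_{k\geq0}b_kT_k$ with $\sum_kk|b_k|<\infty$. Then, as $\gamma\to0$,
\[
V(\gamma)=b_0-\frac\gamma2\int|\Lambda c|\D\mu_0+o(\gamma),\qquad\text{whereas}\qquad F(\gamma)=b_0+O(\gamma^2).
\]
\end{proposition}
\begin{proof}
For $k\geq1$, the potential of $T_k\D\mu_0$ equals $T_k/k$ on $[-1,1]$. By Fubini's theorem,
\[
\int c\D\nu=b_0+\int U^\nu\,\Lambda c\D\mu_0 .
\]
Since $\Lambda c$ has mean zero, this is at least $b_0-\frac12\osc(\nu)\int|\Lambda c|\D\mu_0$. Conversely, let $u$ be a real polynomial with $\nm{u}_D\leq1/2$. For small $\gamma$, $(1+\gamma\Lambda u)\D\mu_0$ is a probability measure whose potential on $[-1,1]$ is $\gamma u$ plus a constant. Hence $V(\gamma)\leq b_0+\gamma\int u\,\Lambda c\D\mu_0$. Letting $u$ approximate $-\frac12\mathrm{sign}(\Lambda c)$ in $L^1(\mu_0)$ gives the first formula. The second holds because $U^{\mu_\gamma}$ differs from a constant by at most $\gamma$, and only on a set of $\mu_0$-measure $O(\gamma)$.
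\end{proof}

For example, $c(x)=1+x^2$ gives $V(\gamma)=3/2-\gamma/\pi+o(\gamma)$ and $F(\gamma)=3/2-\gamma^2/2+O(\gamma^4)$. In this case, shortening the interval captures a vanishing fraction of the available saving.

\section{Optimality of Chebyshev sampling on a subinterval}\label{s:cheb}

We now show that the situation is different for costs such as $c_\alpha$.

\subsection{Estimates for Green functions}

For $t>0$, consider the M\"obius map
\[
\phi_t(z)=\frac{1-a_t^2}{a_t(1-z)}-\frac1{a_t}.
\]
It is increasing on $(-\infty,1)$, maps $I_t$ onto $[-1,1]$, and satisfies
\begin{equation}\label{cross}
\frac{z-\zeta}{1-\zeta}=\frac{\phi_t(z)-\phi_t(\zeta)}{\phi_t(z)+\cosh t}.
\end{equation}
Let $\eta_t$ be the probability measure on $I_t$ whose image under $\phi_t$ is $\mu_0$. This is harmonic measure seen from the point $1$. By \eqref{green} and \eqref{cross},
\begin{equation}\label{jensen}
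\int\log\left|\frac{z-\zeta}{1-\zeta}\right|\mathrm{d}\eta_t(z)=g(\phi_t(\zeta))-t,\qquad\zeta\in\mathbb{C}\setminus\{1\}.
\end{equation}
We define
\[
G_t(x)=\tfrac12\big(g(\phi_t(x))+g(\phi_t(-x))\big),\qquad -1<x<1.
\]
This function is even, continuous and nondecreasing in $|x|$, and it vanishes exactly on $I_t$. By \eqref{jensen}, $G_t(x)\leq t+\log(2/(1-|x|))$.

\begin{lemma}\label{l:hinge}
Let $t,\gamma>0$. If $\osc(\nu)\leq\gamma$, then $\int G_t\D\nu\geq(t-\gamma)_+$. Equality holds for $\nu=\mu_\gamma$.
\end{lemma}
\begin{proof}
Integrating \eqref{jensen} with respect to $\nu$ gives
\begin{equation}\label{hinge}
\int g(\phi_t(x))\D\nu(x)=t+U^\nu(1)-\int U^\nu\D\eta_t\geq t-\gamma.
\end{equation}
The same holds for the reflection of $\nu$, and $G_t\geq0$. This proves the inequality. Now let $\nu=\mu_\gamma$. If $t\geq\gamma$, then $U^\nu=U^\nu(1)+\gamma$ on $I_t$, so \eqref{hinge} is an equality. If $t<\gamma$, then $G_t$ vanishes on $I_\gamma$.
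\end{proof}

\subsection{Characterization of the cost functions}

Lemma~\ref{l:hinge} shows that $\mu_\gamma$ minimizes the mean of every $G_t$ at once. The next result shows that these functions generate all the even costs for which the measures $\mu_\gamma$ are always optimal.

\begin{theorem}\label{t:char}
For an even cost function $c$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, the measure $\mu_\gamma$ is a minimizer of \eqref{LP}.
\item[(b)] $F$ is convex on $(0,\infty)$.
\item[(c)] $c(x)=c(0)+\int G_t(x)\D\tau(t)$ for a nonnegative measure $\tau$ on $(0,\infty)$.
\end{enumerate}
In this case $c$ is nondecreasing in $|x|$ and
\begin{equation}\label{Frep}
F(\gamma)=c(0)+\int(t-\gamma)_+\D\tau(t).
\end{equation}
If $F$ is strictly convex, then $\mu_\gamma$ is the only minimizer.
\end{theorem}
\begin{proof}
Since $\osc$ is convex, so is $V$. Hence (a) implies (b). If (c) holds, then Lemma~\ref{l:hinge} and Tonelli's theorem give both (a) and \eqref{Frep}, and $c$ inherits its monotonicity from the $G_t$.

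Now assume (b). We have $F(\gamma)\to c(0)$ as $\gamma\to\infty$. A convex function with this limit has the form \eqref{Frep} with $\tau=F''$, and $\int_{[s,\infty)}(1+t)\D\tau(t)<\infty$ for all $s>0$. Let $\tilde c=c(0)+\int G_t\D\tau(t)$. On $I_s$, the function $G_t$ vanishes for $t\leq s$ and is bounded by $t$ plus a constant otherwise. So $\tilde c$ is finite and continuous on $D$. By Lemma~\ref{l:hinge}, $\int\tilde c\D\mu_\gamma=F(\gamma)$ for all $\gamma>0$. The even function $u=c-\tilde c$ therefore satisfies
\[
\int_0^a\frac{u(x)}{\sqrt{a^2-x^2}}\D x=0,\qquad0<a<1.
\]
Multiplying by $a/\sqrt{b^2-a^2}$ and integrating over $0<a<b$ gives $\frac\pi2\int_0^bu(x)\D x=0$ for all $0<b<1$. Thus $u=0$, which is (c).

Finally, let $F$ be strictly convex, so that $\tau$ charges every open interval, and let $\nu$ be a minimizer. Then $\int G_t\D\nu=(t-\gamma)_+$ for $\tau$-almost every $t$. Taking a sequence of such $t$ increasing to $\gamma$, we see that $\nu$ is supported in $I_\gamma$. So the left side of \eqref{hinge} vanishes for $t=\gamma$. This forces $U^\nu=\sup_{[-1,1]}U^\nu$ almost everywhere with respect to $\eta_\gamma$, and hence with respect to the equivalent measure $\mu_\gamma$. It follows that
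\[
\int U^\nu\D\nu\leq\int U^\nu\D\mu_\gamma=\int U^{\mu_\gamma}\D\nu=\log(2/a_\gamma),
\]
and (P3) gives $\nu=\mu_\gamma$.
\end{proof}

Condition (b) can often be checked without computing $F$.

\begin{lemma}\label{l:criterion}
Let $c$ be even and continuously differentiable. If $h(x)=x(1-x^2)c'(x)$ is nondecreasing on $[0,1)$, then $F$ is convex. If $h$ is strictly increasing, then $F$ is strictly convex.
\end{lemma}
\begin{proof}
Differentiation gives $-F'(\gamma)=\tanh\gamma\int xc'(x)\D\mu_\gamma(x)$. The substitution $x/\sqrt{1-x^2}=\cos\theta/\sinh\gamma$ turns the measure $\tanh\gamma\,(1-x^2)^{-1}\D\mu_\gamma(x)$ into $\mathrm{d}\theta/\pi$ on $[0,\pi]$. Hence
\[
-F'(\gamma)=\frac2\pi\int_0^{\pi/2}h\left(\frac{\cos\theta}{\sqrt{\sinh^2\gamma+\cos^2\theta}}\right)\mathrm{d}\theta,
\]
and the argument of $h$ is decreasing in $\gamma$.
\end{proof}

In particular, $F$ is strictly convex for $(1-x^2)^{-\alpha}$ and $\exp((1-x^2)^{-\alpha})$ with any $\alpha>0$, and for $1-\log(1-x^2)$. By Theorems~\ref{t:general} and~\ref{t:char}, for these costs and fixed $\gamma$, every asymptotically cheapest sequence of sets has limiting distribution $\mu_\gamma$.

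\subsection{Optimality for every degree}

Since Lemma~\ref{l:measure} loses nothing in $\gamma$, it also yields a nonasymptotic result.

\begin{theorem}\label{t:finite}
Let $c$ be even and $F$ be convex. Let $n\geq1$ and $K>1$, and define $\gamma>0$ by $K=\cosh n\gamma$. Then
\begin{equation}\label{lower1}
C_n(K)\geq nF(\gamma)+c(0).
\end{equation}
If $K\geq1+\frac2\pi\log(n+1)$, then $\cR_n(Z_{n,\gamma})=K$ and
\[
c(Z_{n,\gamma})-2\big(c(a_\gamma)-c(0)\big)\leq C_n(K)\leq c(Z_{n,\gamma}).
\]
\end{theorem}
\begin{proof}
Let $\cR_n(X)\leq K$, and take $x_j$ and $\nu$ from Lemma~\ref{l:measure}. By Theorem~\ref{t:char}, $c$ is nondecreasing in $|x|$ and
\[
nF(\gamma)\leq n\int c\D\nu\leq\sum_{j=1}^n\max\{c(x_{j-1}),c(x_j)\}=\sum_{j=0}^nc(x_j)-\min_jc(x_j)\leq c(X)-c(0).
\]
The equality holds because the sequence $c(x_j)$ first decreases and then increases. This proves \eqref{lower1}.

Each of the $n$ intervals between consecutive points of $Z_{n,\gamma}$ has $\mu_\gamma$-measure $1/n$. Bounding $c$ from below by its minimum on each interval gives, for either parity of $n$,
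\begin{equation}\label{riemann}
nF(\gamma)\geq c(Z_{n,\gamma})-2c(a_\gamma)+c(0).
\end{equation}
Finally, \eqref{growth} and \eqref{lebesgue} give $\cR_n(Z_{n,\gamma})\leq K$ under the stated condition, and the polynomial $T_n(x/a_\gamma)$ gives equality.
\end{proof}

Thus no set with Remez constant at most $K$ costs less than the $n-1$ interior points of $Z_{n,\gamma}$. Note that $Z_{n,\gamma}$ depends only on $n$ and $K$. The same points are therefore optimal, up to the price of two samples, for all of these cost functions at once.

\subsection{Numerical example}

For $c(x)=(1-x^2)^{-1}$, both bounds are available in closed form. Indeed, $c(a_\gamma\cos\theta)=\coth\gamma\,(1+2\sum_{k\geq1}e^{-2k\gamma}\cos2k\theta)$, so that
\[
nF(\gamma)+c(0)=n\coth\gamma+1,\qquad c(Z_{n,\gamma})=n\coth\gamma\coth n\gamma+\coth^2\gamma.
\]
For $n=100$ these formulas give the following values, rounded outwards.
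\begin{center}
\begin{tabular}{cccc}
$\gamma$ & $K$ & lower bound for all sets & cost of $Z_{n,\gamma}$\\\hline
$0.05$ & $7.4\times10^1$ & $2002$ & $2403$\\
$0.1$ & $1.1\times10^4$ & $1004$ & $1104$\\
$0.2$ & $2.4\times10^8$ & $507$ & $533$
\end{tabular}
\end{center}
For comparison, the zeros of $T_{101}$ cost $101^2=10201$.

\section{The minimal cost in arbitrary dimension}\label{s:multi}

We now let $d\geq1$. In this section $x_k$ denotes the $k$th coordinate of $x\in D$.

\subsection{A lower bound for arbitrary sets}

There is no alternation theorem in several variables, so we need a different route to the inequality of Lemma~\ref{l:hinge}. We begin with an estimate for partial fractions.

\begin{lemma}\label{l:boole}
There is an absolute constant $A_0$ such that, for $0<t\leq1$ and any finite collection of points $s_i\in(-1,1)$ and vectors $v_i\in\mathbb{R}^M$,
\[
\int\log\Big\|\sum_i\frac{1-s_i}{z-s_i}\,v_i\Big\|_2\D\eta_t(z)\leq\log\Big(A_0\sum_i\nm{v_i}_2\Big).
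\]
\end{lemma}
\begin{proof}
We may assume that $\sum_i\nm{v_i}_2=1$. Put $w=\phi_t(z)$. By \eqref{cross}, the sum equals $(w+\cosh t)H(w)$, where $H(w)=\sum_iv_i/(w-\phi_t(s_i))$. Since $|w+\cosh t|\leq3$ on $[-1,1]$, it suffices to bound $\int\log\nm{H}_2\D\mu_0$.

Suppose first that $M=1$. If all the $v_i$ are positive, Boole's identity states that the set $\{w\in\mathbb{R}:|H(w)|>\lambda\}$ has length $2\sum_iv_i/\lambda$ (see \cite{Loomis}). Splitting the sum by sign shows that its length is at most $4/\lambda$ in general. A set of length $\ell$ has $\mu_0$-measure at most $\sqrt\ell$. Hence $\int\log|H|\D\mu_0\leq\int_0^\infty2e^{-s/2}\D s=4$.

For general $M$, let $\xi$ be a standard Gaussian vector and apply this bound, by homogeneity, to the scalars $\langle v_i,\xi\rangle$. Now take expectations. We have $\mathbb{E}\log|\langle H,\xi\rangle|=\log\nm{H}_2+\mathbb{E}\log|\xi_1|$, and $\mathbb{E}\log\sum_i|\langle v_i,\xi\rangle|\leq0$ by Jensen's inequality. The result follows.
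\end{proof}

\begin{lemma}\label{l:det}
Let $X\subset D$ be finite with $\cR_n(X)\leq K$, and put $A_d=2^{(d-1)/2}A_0$. Then
\[
\sum_{x\in X}G_t(x_k)\geq n^{d-1}\big(nt-\log(A_dK)\big)_+,\qquad0<t\leq1,\quad k=1,\ldots,d.
\]
\end{lemma}
\begin{proof}
Take $k=1$ and write $x=(x_1,x')$. Let $Y\subset(-1,1)^{d-1}$ be the product grid formed from the zeros of $T_{n+1}$. It has $M=(n+1)^{d-1}$ points. Let $L(x')=(L_y(x'))_{y\in Y}$ be the vector of its Lagrange polynomials. In one variable, discrete orthogonality shows that the squares of the Lagrange polynomials sum to $(1+2\sum_{j=1}^nT_j^2)/(n+1)\leq2$ on $[-1,1]$. Hence $\nm{L(x')}_2\leq2^{(d-1)/2}$.

By the Hahn--Banach theorem, for each $y\in Y$ there are real numbers $b_y(x)$, $x\in X$, such that
\begin{equation}\label{HB}
p(1,y)=\sum_{x\in X}b_y(x)p(x)\quad\text{for all }p\in\cP_n,\qquad\sum_{x\in X}|b_y(x)|\leq K.
\end{equation}
With $b(x)=(b_y(x))_{y\in Y}$, define the $M\times M$ matrix function
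\[
S(z)=\sum_{x\in X}\frac{1-x_1}{z-x_1}\,b(x)L(x')^\top .
\]
Applying \eqref{HB} to the entries of $L(x')$ gives $S(1)=I$. Applying it to the entries of $(1-x_1)x_1^jL(x')$, $0\leq j<n$, shows that $S(z)=O(|z|^{-n-1})$ as $z\to\infty$. Each summand of $S$ has rank at most one, so the Cauchy--Binet formula shows that
\[
q(z)=\det S(z)\prod_{x\in X}\frac{z-x_1}{1-x_1}
\]
is a polynomial. It satisfies $q(1)=1$ and $\deg q\leq|X|-M(n+1)$.

Factoring $q$ and using \eqref{jensen} and $g\geq0$, we get $\int\log|q|\D\eta_t\geq-t\deg q$. A second use of \eqref{jensen} then gives
\[
\int\log|\det S|\D\eta_t\geq M(n+1)t-\sum_{x\in X}g(\phi_t(x_1)).
\]
On the other hand, $|\det S|$ is at most the product of the Euclidean norms of the rows of $S$. Applying Lemma~\ref{l:boole} to each row, we see that the left side is at most $M\log(A_dK)$. Therefore
\[
\sum_{x\in X}g(\phi_t(x_1))\geq M\big(nt-\log(A_dK)\big).
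\]
We average this with the same bound for $-X$ and recall that $G_t\geq0$.
\end{proof}

\subsection{The sharp asymptotic cost}

\begin{theorem}\label{t:multi}
Fix $d\geq1$ and $\alpha>1/2$, and let $c$ be as in \eqref{example}. If $n,K\to\infty$ with $\log K=o(n)$, then
\[
C_n(K)\sim d\,\frac{\Gamma(\alpha-1/2)}{\sqrt\pi\,\Gamma(\alpha)}\,\frac{n^{d-1+2\alpha}}{(\log K)^{2\alpha-1}}.
\]
If only product sets $X_1\times\cdots\times X_d$ are allowed, then the minimal cost is asymptotically $d^{2\alpha-1}$ times as large.
\end{theorem}
\begin{proof}
Let $F$ and $\tau$ correspond to the univariate cost $c_\alpha$. Theorem~\ref{t:char} applies, by Lemma~\ref{l:criterion}.

For the lower bound, let $\cR_n(X)\leq K$ and $\gamma=n^{-1}\log(A_dK)$, so that $\gamma\to0$. We integrate the inequality of Lemma~\ref{l:det} with respect to $\tau$ and sum over $k$. By Theorem~\ref{t:char}(c) and \eqref{Frep},
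\[
c(X)\geq d\,n^d\int_{(0,1]}(t-\gamma)_+\D\tau(t)=d\,n^d\big(F(\gamma)-O(1)\big).
\]
The claim now follows from \eqref{Fasym}.

For the upper bound, fix $0<\epsilon<1/4$ and set
\[
\gamma=(1-4\epsilon)\frac{\log K}n,\qquad\beta=\Big(3+\frac2\epsilon\Big)\gamma,\qquad l=\lceil\epsilon n\rceil,\qquad m=n+2l.
\]
Let $W=(Z_{m,\gamma/d})^d$, and let $X'$ consist of those points of $W$ that have at least two coordinates outside $I_\beta$. We take
\[
X=(Z_{m,\gamma})^d\cup X'.
\]

We first estimate $\cR_n(X)$. For degrees up to $n+l$, the constant in \eqref{EZ} is bounded by some $\kappa=\kappa(\epsilon)$. Let $p\in\cP_n$ with $\nm{p}_X\leq1$, and let $|p|$ attain its maximum over $[-1,1]^d$ at $x^*$. If at most one coordinate of $x^*$ lies outside $I_\gamma$, then \eqref{growth} and \eqref{EZ}, applied one variable at a time, give $\nm{p}_D\leq\kappa^de^{n\gamma}$.

Otherwise we may assume that $x_1^*,x_2^*\notin I_\gamma$. Let $\psi(s)=T_l(s/a_\beta)/T_l(1/a_\beta)$. Then $|\psi|\leq1$ on $[-1,1]$ and $|\psi|\leq2e^{-l\beta}$ on $I_\beta$. Also, \eqref{growth} gives $1=\psi(1)\leq e^{l\gamma}\psi(a_\gamma)$, so $|\psi|\geq e^{-l\gamma}$ outside $I_\gamma$. Consider $q(x)=\psi(x_1)\psi(x_2)p(x)\in\cP_{n+l}$. Every point of $W\setminus X'$ has $x_1\in I_\beta$ or $x_2\in I_\beta$. Applying \eqref{growth} and \eqref{EZ} in each variable, with $\gamma/d$ in place of $\gamma$, we obtain
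\[
e^{-2l\gamma}\nm{p}_D\leq\nm{q}_D\leq\kappa^de^{(n+l)\gamma}\nm{q}_W\leq\kappa^de^{(n+l)\gamma}\max\{1,\,2e^{-l\beta}\nm{p}_D\}.
\]
Since $l\beta\geq(3l+2n)\gamma$, this gives
\[
\nm{p}_D\leq\max\{\kappa^de^{(n+3l)\gamma},\ 2\kappa^de^{-n\gamma}\nm{p}_D\}.
\]
We have $n\gamma\to\infty$, so $2\kappa^de^{-n\gamma}<1$ eventually. In both cases, therefore, $\nm{p}_D\leq\kappa^de^{(n+3l)\gamma}\leq\kappa^dK^{1-\epsilon}\leq K$ for large $n$ and $K$. Hence $\cR_n(X)\leq K$.

We next estimate $c(X)$. Since $c_\alpha(a_\gamma)\sim\gamma^{-2\alpha}=o(nF(\gamma))$, the bound \eqref{riemann} gives $c_\alpha(Z_{m,\gamma})\leq(1+o(1))mF(\gamma)$. So the grid $(Z_{m,\gamma})^d$ costs at most $(1+o(1))d\,m^dF(\gamma)$. At most $2+2m\beta/\pi=o(n)$ points of $Z_{m,\gamma/d}$ lie outside $I_\beta$. Moreover, for each $k$, every point of $X'$ has some coordinate other than the $k$th outside $I_\beta$. It follows that
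\[
c(X')=o(n^{d-1})\,c_\alpha(Z_{m,\gamma/d})=o(n^dF(\gamma)).
\]
By \eqref{Fasym}, $c(X)$ exceeds the asserted value by a factor of at most $(1+2\epsilon)^d(1-4\epsilon)^{1-2\alpha}+o(1)$. We now let $\epsilon\to0$.

Finally, let $X=X_1\times\cdots\times X_d$ satisfy $\cR_n(X)\leq K$. Product polynomials show that the univariate constants $\cR_n(X_k)=\cosh n\gamma_k$ have product at most $K$. Hence $n\sum_k\gamma_k\leq\log(2^dK)$. Using $|X_k|>n$, \eqref{lower1}, and the fact that $F$ is convex and decreasing, we get
\[
c(X)\geq n^d\sum_{k=1}^dF(\gamma_k)\geq d\,n^dF\left(\frac{\log(2^dK)}{dn}\right)\sim d^{2\alpha-1}C_n(K).
\]
The grid $W$ satisfies $\cR_n(W)\leq\kappa^de^{n\gamma}\leq K$ eventually, and it attains this bound as $\epsilon\to0$.
\end{proof}

A product grid has to extrapolate in all $d$ directions at a corner, and so it can spend only a factor $K^{1/d}$ on each. The design above spends the whole factor $K$ at every face. It protects the places where faces meet with extra points of negligible total cost.

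\begin{remark}
For $d=1$ and $K=n^s$, the minimal cost is asymptotic to $B_\alpha n^{2\alpha}(s\log n)^{1-2\alpha}$. This is smaller than the bound of \cite{Adcock} by a factor of order $(\log n)^{2\alpha}$. For polynomials of total degree $n$, a space which lies between $\cP_{\lfloor n/d\rfloor}$ and $\cP_n$, the theorem determines the minimal cost up to a factor depending only on $d$ and $\alpha$.
\end{remark}

\begin{remark}
For least-squares estimators it is natural to replace $\cR_n(X)$ by the largest ratio of the $L^2$ norm of $p\in\cP_n$, for the uniform probability measure, to $(\sum_{x\in X}|p(x)|^2)^{1/2}$. This ratio lies between $(n+1)^{-d}|X|^{-1/2}\cR_n(X)$ and $\cR_n(X)$. Since $|X|\leq c(X)$, the formula for $C_n(K)$ is unchanged whenever $\log n\ll\log K\ll n$.
\end{remark}

\subsection{Recovery of analytic functions}

The argument of \cite{PTK} transfers the sharp constant to estimators that need not be polynomial. Let $d=1$ and $\rho>1$. Consider the functions that are analytic and bounded by $1$ inside the Bernstein ellipse with parameter $\rho$. Let $C(\varepsilon,\delta)$ be the least worst-case cost of a deterministic algorithm, possibly adaptive and nonlinear, that recovers each such function to uniform accuracy $\varepsilon$ on $D$ from data \eqref{data} with $\nm{e}_\infty\leq\delta$.

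\begin{corollary}
Let $c=c_\alpha$ with $\alpha>1/2$. If $\varepsilon\to0$, $\varepsilon/\delta\to\infty$ and $\log\delta\sim\log\varepsilon$, then
\[
C(\varepsilon,\delta)\sim B_\alpha\left(\frac{\log(1/\varepsilon)}{\log\rho}\right)^{2\alpha}\big(\log(\varepsilon/\delta)\big)^{1-2\alpha}.
\]
\end{corollary}
\begin{proof}
Let $X$ be the set of points that an algorithm uses when all the data are zero, and let $n$ be the largest integer with $2\varepsilon\rho^n\leq1$. Suppose that $p\in\cP_n$ has $\nm{p}_D=2\varepsilon$ and $\nm{p}_X\leq\delta$. By Bernstein's inequality, $|p|\leq2\varepsilon\rho^n\leq1$ in the ellipse. So $p$ and $-p$ both belong to the class and are consistent with zero data, yet no output is within $\varepsilon$ of both. Hence $\cR_n(X)\leq2\varepsilon/\delta$.

Conversely, let $n$ be the smallest integer with $2\rho^{-n}/(\rho-1)\leq\delta$. Every function in the class is then within $\delta$ of $\cP_n$ \cite[Thm.~8.2]{Trefethen}. By \eqref{minimax}, any $X$ with $\cR_n(X)\leq\varepsilon/(5\delta)$ gives accuracy $\varepsilon$. In both directions $n\sim\log(1/\varepsilon)/\log\rho$, and Theorem~\ref{t:multi} applies.
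\end{proof}

\section{Conclusions and open problems}\label{s:conclusions}

We have determined how evaluation cost trades against stability in polynomial recovery. On an interval, the trade is described by the linear program \eqref{LP}. The Chebyshev measure of a subinterval, proposed in \cite{Adcock}, solves this program exactly for a class of costs that we characterized. For smooth nonconstant costs and small $\gamma$ it does not. On the cube, we found the sharp asymptotic cost in the main example and showed that product grids miss it by the factor $d^{2\alpha-1}$.

Several questions remain. For fixed $K$, the price of one endpoint sample is of the same order as the total cost in the univariate main example, and our results do not identify the leading constant. We also do not know the constant for total degree polynomials, or the multivariate analogue of \eqref{LP} when $K$ grows exponentially in $n$. Finally, it would be interesting to describe the minimizers of \eqref{LP} explicitly when $F$ is not convex.

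\end{document}
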